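# Recovering Communities from Similarity Graphs of Rough Sources: The Optimal Error Exponent for Clustering Training Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider clustering $n$ training points with uniform features in $[0,1]^m$. Each response comes from one of two $\tau$-separable, $L$-Lipschitz sources and carries Gaussian noise of variance $\sigma^2$. Worrell and Lamperski reduce this task to community detection in the graph that joins points with close responses. We ask how rough the sources may be, and whether the reduction loses information. We determine the minimax misclassification exponent, which balances a large noise term against a hole in the features, and we deduce sharp conditions for almost exact and exact recovery. In the plane, the exact recovery threshold is $\tau^2=(8\sigma^2+4L^2/(\pi n))\log n$. For $m\ge2$ the reduction is lossless: a polynomial-time algorithm that sees only the features and the graph with similarity parameter $\tau/2$ attains the optimal exponent. For $m=1$ and no noise, every fixed multiple of $\tau$ gives a strictly worse exponent. In every dimension, the exact recovery threshold can be reached from the data without labeled points and without knowing $\tau$, $L$ or $\sigma$.

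## 1 Introduction

Suppose that each response in a training set is generated by one of two unknown functions of the features, called *sources*. Clustering the training set means deciding which source generated which response. Worrell and Lamperski [14] approach this through the *$\delta$-similarity graph*, in which two points are adjacent if their responses differ by at most $\delta$. They show that separable Lipschitz sources give *locally distinguishable* communities: edges are informative between points with close features.

Their recovery theorem concerns a different object, a block model with conditionally independent edges. In this work we study the similarity graph itself and ask two questions. How large may the Lipschitz constant be before recovery becomes impossible? And is anything lost by keeping the graph and discarding the responses?

**The cost of hiding a point.** Suppose that a point has no other feature within distance $r$. Inside this hole both sources can move by $Lr$ unobserved. Noise of size $\tau/2-Lr$ then puts the response halfway between the two levels seen outside the hole. The negative log-probability of the most likely such event is about

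$$I=\min_{0\le r\le \tau/(2L)}\left\{\omega nr^m+\frac{(\tau-2Lr)^2}{8\sigma^2}\right\},$$

where $\omega$ is the volume of the unit ball in $\mathbb R^m$.

We prove that no obstruction is more likely than this one on the exponential scale. If $I\to\infty$ and $I=o(\log n)$, the minimax fraction of misclassified points is $e^{-(1+o(1))I}$. When $I$ has order $\log n$, the boundary of the cube contributes an explicit correction. The similarity graph with $\delta=\tau/2$ attains this rate for $m\ge2$, but can miss it for $m=1$.

### 1.1 Organization

Section 2 gives motivation, an outline of the algorithm, and related work. Section 3 states the model and the main results. Sections 4, 5 and 6 treat the three steps of the algorithm, and Section 7 combines them. Section 8 shows how to choose $\delta$ from unlabeled data, and Section 9 lists open questions. The longer proofs are in Appendices A–E.

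## 2 Motivation and related work

### 2.1 Clustering training data

Let $\mathcal F(\tau,L)$ be the set of pairs $f=(f_-,f_+)$ of $L$-Lipschitz functions on $[0,1]^m$ with $f_+-f_-\ge\tau$. All distances are Euclidean. Point $i\in[n]$ has feature $x_i$, latent label $z_i\in\{\pm1\}$, and response

$$y_i=f_{z_i}(x_i)+\epsilon_i .$$

The graph $G_\delta$ joins $i$ and $i'$ if $|y_i-y_{i'}|\le\delta$. We regard each vertex as adjacent to itself. We will use the following deterministic form of [14, Proposition 2.1].

**Proposition 2.1.** *Let $t\le\delta\le\tau-t$. If $L\|x_i-x_{i'}\|+|\epsilon_i|+|\epsilon_{i'}|<t$, then $i$ and $i'$ are adjacent if and only if $z_i=z_{i'}$.*

*Proof.* Equal labels give $|y_i-y_{i'}|<t\le\delta$. Unequal labels give $|y_i-y_{i'}|>\tau-t\ge\delta$. □

Only $n$ noise terms drive all the edges, and one large term can corrupt every edge at its vertex. Averaging over edges, which gives recovery in a block model, cannot repair this. For example, fixed values of $\tau,L,\sigma>0$ give local distinguishability, but they do not allow almost exact recovery (Theorem 3.2).

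### 2.2 Schematic of the algorithm

We keep the three-step plan of [14] and change the content of each step.

**Step 1: Local vertex subsets.** We cut the cube into cells so small that the sources are nearly constant on each.

**Step 2: Local community detection.** In each cell with enough vertices we find one local community, a maximum clique, which we call an *anchor*. Comparisons between nearby anchors are almost free of noise.

**Step 3: Agglomeration.** We give consistent signs to a dense set of cells, called *roots*. We pass these signs to the other anchors along paths whose longest step is as short as possible. Each vertex is then compared with its nearest anchor.

### 2.3 Related work

**Mixtures of regressions.** Work on nonparametric mixtures of regressions has concentrated on identifying and estimating the sources [3, 10]. The closest result on labels that we know is by Vinas and Amini [13], who consider sources that differ by constants. For two $L$-Lipschitz sources without noise, their Theorem 1 (arXiv version) gives exact recovery if the neighborhood graph of the features is connected at a radius below $\tau/(4L)$. With noise they prove a consistency result for one step of a kernel method. Under uniform design, we allow noise and nonparallel sources, and we obtain matching upper and lower bounds. Our minimax lower bound uses only parallel sources, so it also applies to their model.

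**Gaussian mixtures and random geometric graphs.** Constant sources give a Gaussian mixture, with exponent $\tau^2/(8\sigma^2)$ and exact recovery threshold $\tau^2=8\sigma^2\log n$ [5, 11]. At the other extreme, for $\sigma=0$ and $m\ge2$, our threshold is the connectivity threshold of the random geometric graph of radius $\tau/(2L)$ [12]. We determine the whole curve between these two. The idea of bounding the empty region around a small component by the Brunn–Minkowski inequality comes from the theory of such graphs [12].

**Community detection with geometry.** Cutting space into cells, propagating labels, and then classifying single vertices is an established strategy for geometric block models, where sharp thresholds are known [1, 6, 7]. Those results assume conditionally independent pairwise observations, so they do not cover $G_\delta$. One of our steps is a synchronization problem on a grid [2, 9]. For it we use the planar estimator and the flipping argument of Globerson, Roughgarden, Sontag and Yildirim [9].

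## 3 The two-source model

The features are uniform on $[0,1]^m$, the labels are uniform on $\{\pm1\}$, and $\epsilon_i\sim N(0,\sigma^2)$. All these variables are independent. The dimension $m$ is fixed, while $\tau,L>0$ and $\sigma\ge0$ may depend on $n$. The letter $C$ denotes positive constants independent of $n$.

**Recovery.** The loss of an estimate $\hat z$ is

$$\ell(\hat z,z)=\frac1n\min_{\theta=\pm1}|\{i:\hat z_i\ne\theta z_i\}|,$$

which is one minus the agreement of [14]. An estimator *almost exactly recovers* if $\sup_f\mathbb E\ell\to0$. It *exactly recovers* if $\sup_f\mathbb P(\ell>0)\to0$. The suprema are over $\mathcal F(\tau,L)$.

Let $\mathcal R=\inf_{\hat z}\sup_f\mathbb E\ell$, where $\hat z$ may use all features and responses. Let $\mathcal R_\delta\ge\mathcal R$ be the same quantity when $\hat z$ may use only the features and $G_\delta$. In both cases the estimator may know the parameters.

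**The exponent.** For $t>0$ and $j\in\{0,\dots,m\}$, define

$$I_j(t)=\min_{0\le r\le t/L}\left\{2^{-j}\omega nr^m+\frac{(t-Lr)^2}{2\sigma^2}\right\},\qquad J(t)=\min_{j}\left\{I_j(t)+\frac jm\log n\right\}.\tag{1}$$

If $\sigma=0$, take $r=t/L$ and omit the noise term. The index $j$ accounts for points near a face of codimension $j$. Such points are rare, but easier to isolate. Put $J^*=J(\tau/2)$, and note that $I_0(\tau/2)=I$.

The function $J$ is continuous and nondecreasing, and it tends to $0$ as $t\to0$. Rescaling $r$ shows that for $0<\lambda\le1$,

$$I_j(\lambda t)\ge\lambda^{m+2}I_j(t),\qquad J(\lambda t)\ge\lambda^{m+2}J(t).\tag{2}$$

We also have

$$2^{-m}I_0(t)\le J(t)\le I_0(t)\le\min\left\{\omega n(t/L)^m,\ \frac{t^2}{2\sigma^2}\right\}\le2^{m+2}I_0(t).\tag{3}$$

The last inequality follows by considering $r\ge t/(2L)$ and $r<t/(2L)$ separately.

### 3.1 Recovery results

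**Theorem 3.1.** *Suppose that $J^*\to\infty$ and $J^*=O(\log n)$. Then*

$$\mathcal R=\exp(-(1+o(1))J^*).$$

*If $m\ge2$, the same holds for $\mathcal R_{\tau/2}$. Both rates are attained in polynomial time.*

**Theorem 3.2.**

1. *Almost exact recovery is possible if and only if $\sigma/\tau\to0$ and $n(\tau/L)^m\to\infty$.*
2. *Exact recovery is possible if $\liminf J^*/\log n>1$. If $\limsup J^*/\log n<1$, then every estimator satisfies $\inf_f\mathbb P(\ell=0)\to0$.*

*Both positive statements are achieved in polynomial time. For $m\ge2$ they require only the features and $G_{\tau/2}$.*

*Proof of Theorems 3.1 and 3.2.* See Section 7 for the upper bounds and Appendix E for the lower bounds. □

**Example 3.1.** For $m=2$, the minimization in (1) gives

$$I_j(\tau/2)=\frac{\tau^2}{8\sigma^2+2^{j+2}L^2/(\pi n)}.$$

Since $I_1\ge I_0/2$ and $I_2\ge I_0/4$, the boundary does not affect the exact recovery threshold, which is

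$$\tau^2=8\sigma^2\log n+\frac{4L^2\log n}{\pi n}.$$

The Gaussian threshold and the connectivity threshold add. Exceeding each of them separately is therefore not enough. □

**Example 3.2.** For $m=1$, we have $I=\tau^2/(8\sigma^2)$ if $L\le4n\sigma^2/\tau$, and $I=n\tau/L-2n^2\sigma^2/L^2$ otherwise. On the line, roughness leaves $I$ unchanged until $L$ reaches $4n\sigma^2/\tau$. □

The restriction to $m\ge2$ in Theorem 3.1 is necessary.

**Theorem 3.3.** *Let $m=1$, $\sigma=0$, $\tau\le L$ and $n\ge2$. Then $\mathcal R_\delta\ge\frac18(1-\delta/L)^n$ for $0<\delta<\tau$, and $\mathcal R_\delta\ge\frac14$ for $\delta\ge\tau$.*

*Proof.* See Appendix E. □

In this setting, suppose that $n\tau/L\to\infty$ and $n\tau/L\le\log n$, so that $J^*=n\tau/L$. For a fixed ratio $\delta/\tau<1$, the graph has exponent at most $(\delta/\tau+o(1))J^*$. In particular, $G_{\tau/2}$ loses at least half of the exponent.

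## 4 Constructing local vertex subsets

In Sections 4–7 and Appendices A–C, we take $n$ large and assume that $t$, $\delta$ and an integer $k$ satisfy

$$t\le\delta\le\tau-t,\qquad J:=J(t)\to\infty,\qquad J=O(\log n),\qquad k\asymp J^{1/4}.\tag{4}$$

The algorithm uses only $k$ and $\delta$. The margin $t$ belongs to the analysis.

**Blocks and cells.** Set

$$T=k^{4m+5},\qquad N=\lfloor(n/k^2)^{1/m}/T\rfloor,\qquad h=1/(NT).$$

Divide the cube into $N^m$ equal cubes, called *blocks*. Divide each block into $T^m$ *cells* of side $h$. We identify a cell $c$ with its center, and we let $V_c$ be the set of vertices whose features lie in it. A cell has diameter $d=\sqrt m\,h$ and contains on average $\mu=nh^m=(1+o(1))k^2$ vertices.

Put $\eta=tk^{-1/(4m)}=o(t)$. By (3), $L\le t(\omega n/J)^{1/m}$ and $\sigma^2\le t^2/(2J)$. Hence

$$Lh=O(tk^{-2/m}),\qquad 2Ld\le\eta,\qquad \mathbb P(|\epsilon_i|>\eta)\le e^{-J/\sqrt k}.\tag{5}$$

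A vertex is *quiet* if $|\epsilon_i|\le\eta$, and *loud* otherwise. A cell $c$ is

- *occupied* if $|V_c|\ge k$, and *vacant* otherwise;
- *noisy* if it is occupied and more than a tenth of its vertices are loud;
- *balanced* if each label occurs in it between $0.4\mu$ and $0.6\mu$ times.

A balanced cell is occupied, and each label makes up at least $0.4$ of it.

**Lemma 4.1.** *There is $\gamma=o(1)$ such that the following hold conditionally on any value of $x_1$.*

1. *Any $u$ given cells are all vacant with probability at most $e^{-(1-\gamma)\mu u}$.*
2. *Any $u$ given cells are all unbalanced with probability at most $e^{-\mu u/C}$.*
3. *Given all the features, cells are noisy independently, each with probability at most $e^{-J\sqrt k/20}$.*

*Proof.* See Appendix A. □

By the first statement, a vacant region is exponentially as unlikely as an empty one. This is why passing to cells does not change the exponent.

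## 5 Local community detection

The *anchor* $K_c$ of an occupied cell is a maximum clique of $G_\delta[V_c]$. This is an interval graph, so the anchor can be found from the graph in polynomial time [8]. For vertex sets $A$ and $A'$, let $\operatorname{vote}(A,A')=1$ if more than half of the pairs in $A\times A'$ are adjacent, and $-1$ otherwise.

**Lemma 5.1.** *Let $c$ and $c'$ be occupied cells that are not noisy.*

1. *At least $7/9$ of the vertices of $K_c$ are quiet, and the quiet ones share a label $s_c$.*
2. *If $L\|c-c'\|\le t-4\eta$, then $\operatorname{vote}(K_c,K_{c'})=s_cs_{c'}$.*
3. *If $L\|x_i-c\|+|\epsilon_i|\le t-4\eta$, then $\operatorname{vote}(\{i\},K_c)=z_is_c$.*

*Proof.* See Appendix A. □

## 6 Local community agglomeration

Suppose first that some occupied cells have been designated as roots and given signs. A *path* is any sequence of occupied cells. Its *steps* are the distances between consecutive centers.

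> **Algorithm 1: Propagation from roots.**
>
> 1. For each occupied cell $c$, choose a path from $c$ to a root whose longest step is minimal. Among these, choose one with the fewest steps.
> 2. Let $\hat s_c$ be the sign of that root times the product of the votes between consecutive anchors on the path.
> 3. For each vertex $i$, let $c(i)$ be the occupied cell whose center is nearest to $x_i$. Return $\hat z_i=\hat s_{c(i)}\operatorname{vote}(\{i\},K_{c(i)})$.

If there are no roots, the output is arbitrary. The paths can be found by breadth-first search, trying each distance between centers as the longest step.

**From roots to vertices.** Let $M=k^4$ and $M_1=(3M)^m$. The *window* $W_i$ consists of the cells in the block containing $x_i$ and in all blocks touching that block. For $\theta\in\{\pm1\}$, vertex $i$ is *$\theta$-protected* if

- no cell of $W_i$ is noisy,
- at most $M_1$ cells of $W_i$ are not roots, and
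- every root $c\in W_i$ has sign $\theta s_c$.

**Theorem 6.1.** *There are events $\mathcal E_i$, determined by the features and the noise, with $\mathbb P(\mathcal E_i)\le e^{-(1-o(1))J}$ and the following property. If $i$ is $\theta$-protected and $\mathcal E_i$ does not occur, then Algorithm 1 returns $\hat z_i=\theta z_i$.*

*Proof.* See Appendix B. □

The proof shows that one number, the vacant volume of $W_i$, controls both the distance from $x_i$ to an anchor and the longest step from that anchor to a root.

**Roots from the graph.** Let $m\ge2$, and index the blocks by $b\in[N]^m$. A *slice* of a block consists of the $T^{m-1}$ cells with a given value of one coordinate. Two cells, or two blocks, are *neighbors* if they share an $(m-1)$-dimensional face.

> **Algorithm 2: Roots from the graph.**
>
> 1. Declare a cell a root if it lies in a slice whose cells are all occupied.
> 2. In each block, take a spanning tree of each component of the neighbor graph on the roots. Choose signs $\tilde s_c$ with $\tilde s_c\tilde s_{c'}=\operatorname{vote}(K_c,K_{c'})$ on all tree edges.
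> 3. For neighboring blocks $b,b'$, choose neighboring roots $c$ in $b$ and $c'$ in $b'$. Set $Y_{bb'}=\tilde s_c\tilde s_{c'}\operatorname{vote}(K_c,K_{c'})$, or $Y_{bb'}=1$ if there is no such pair.
> 4. In each axis-parallel two-dimensional plane of $[N]^m$, compute signs $\hat a_b$ that minimize the number of neighboring pairs with $\hat a_b\hat a_{b'}\ne Y_{bb'}$.
> 5. For each block $b$, let $b^{(l)}=(b_1,\dots,b_l,1,\dots,1)$ and $g_b=\prod_{l=1}^m(\hat a_{b^{(l-1)}}\hat a_{b^{(l)}})$. The $l$-th factor is computed in a plane, fixed in advance, that contains both of its blocks.
> 6. Give each root $c$ in block $b$ the sign $g_b\tilde s_c$.

Step 4 computes a ground state of a planar Ising model without external field. This takes polynomial time [4].

**Roots from the responses.** When the responses are available, their order gives a simpler rule that works in every dimension.

> **Algorithm 3: Roots from the responses.**
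>
> 1. For each occupied cell $c$, let $\bar y_c$ be a median of the responses in $K_c$.
> 2. Declare $c$ a root with sign $s$ if $s(\bar y_c-y_i)>\delta$ for at least a quarter of the vertices $i\in V_c$. If both signs qualify, take $s=1$.

**Theorem 6.2.** *For Algorithm 2 with $m\ge2$, there are events $\mathcal E_i'$, determined by the features and the noise, with $\mathbb P(\mathcal E_i')\le e^{-2J}$ and the following property. In every run there is one sign $\theta$ such that each vertex $i$ is $\theta$-protected unless $\mathcal E'_i$ occurs. The same holds for Algorithm 3 with $m\ge1$, except that the events also depend on the labels.*

*Proof.* See Appendix C. □

## 7 Community detection algorithm

> **Algorithm 4: Community detection with parameters $(k,\delta)$.**
>
> 1. Construct the cells and their anchors.
> 2. Compute signed roots by Algorithm 2 (the *graph version*, for $m\ge2$) or Algorithm 3 (the *response version*).
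> 3. Return the output of Algorithm 1.

**Theorem 7.1.** *Assume (4). For each version of Algorithm 4 there is a random variable $Z$ with $\mathbb EZ\le e^{-(1-o(1))J}$ such that $\ell(\hat z,z)\le Z$ simultaneously for all $f\in\mathcal F(\tau,L)$ and all $\delta\in[t,\tau-t]$. For the graph version, the bound also holds simultaneously for all $z\in\{\pm1\}^n$.*

*Proof.* Let $Z$ be the fraction of vertices $i$ for which $\mathcal E_i\cup\mathcal E_i'$ occurs, and apply Theorems 6.1 and 6.2. □

For $m\ge2$, an adversary may therefore choose both sources and labels after seeing the features and the noise. In particular, large regions may contain only one source.

*Proof of the upper bounds in Theorems 3.1 and 3.2.* Take $\delta=\tau/2$ and $k=\lceil J(t)^{1/4}\rceil$, with $t$ chosen as follows. For Theorem 3.1, take $t=\tau/2$.

By (3), the conditions in Theorem 3.2(1) are equivalent to $J^*\to\infty$. Choose $t\le\tau/2$ with $J(t)=\min\{J^*,\log n\}$. Then $\mathbb EZ\to0$.

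For Theorem 3.2(2), choose $t\le\tau/2$ with $J(t)=(1+\alpha)\log n$ for a small fixed $\alpha>0$. Then $\mathbb P(\ell>0)\le n\,\mathbb EZ\to0$. □

## 8 Tuning the parameters without labels

In [14] the parameters are tuned on labeled points. For exact recovery in our model, no labels are needed. Take $k=\lceil(\log n)^{1/4}\rceil$ and estimate the separation in two stages.

1. For an occupied cell, let $Q_c$ be its $\lceil|V_c|/4\rceil$-th largest response minus its $\lceil|V_c|/4\rceil$-th smallest. For a vacant cell, let $Q_c=0$. Set
$$\tau_0=\min_c\max\{Q_{c'}:\|c'-c\|\le hk^{2/m}\log k\},\qquad w=\tau_0/(\log k)^2.$$
2. Call $v\ge2w$ *admissible* if, in some occupied cell, at least a quarter of the pairs $(i,i')\in V_c^2$ satisfy $|y_i-y_{i'}|\in[v-w,v+w]$. Let $\hat\tau$ be the smallest admissible value, or $1$ if there is none.

The admissible set is a union of polynomially many closed intervals, so $\hat\tau$ can be computed in polynomial time.

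**Theorem 8.1.** *Let $m\ge1$ and $\liminf J^*/\log n>1$. Then the response version of Algorithm 4, with this $k$ and with $\delta=\hat\tau/2$, exactly recovers.*

*Proof.* See Appendix D. □

## 9 Discussion

The difficulty of clustering separable Lipschitz sources is governed by a single event: a noisy point inside a hole. In dimension at least two, the similarity graph with $\delta=\tau/2$ retains enough information to reach the resulting exponent.

The results are asymptotic. The block size was chosen to keep the proofs short, and we make no claim about performance at practical sample sizes. Three questions remain open. First, Theorem 3.3 does not determine the best exponent of a similarity graph on the line, and it does not exclude a lossless choice with $\delta/\tau\to1$. Second, with three or more sources a missing edge no longer determines a label, so a different agglomeration rule is needed. Third, sources with several derivatives can be extrapolated into a hole, which should change the optimization problem (1).

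## References

[1] E. Abbe, F. Baccelli, and A. Sankararaman, *Community detection on Euclidean random graphs*, Information and Inference, 10 (2021).

[2] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava, *Group synchronization on grids*, Mathematical Statistics and Learning, 1 (2018).

[3] B. Aragam and R. Yang, *Uniform consistency in nonparametric mixture models*, Annals of Statistics, 51 (2023).

[4] F. Barahona, *On the computational complexity of Ising spin glass models*, Journal of Physics A, 15 (1982).

[5] X. Chen and Y. Yang, *Cutoff for exact recovery of Gaussian mixture models*, IEEE Transactions on Information Theory, 67 (2021).

[6] J. Gaudio and A. Jin, *Exact recovery in the geometric hidden community model*, arXiv:2601.17591 (2026).

[7] J. Gaudio, X. Niu, and E. Wei, *Exact community recovery in the geometric SBM*, in Proceedings of SODA, 2024.

[8] F. Gavril, *Algorithms for minimum coloring, maximum clique, minimum covering by cliques, and maximum independent set of a chordal graph*, SIAM Journal on Computing, 1 (1972).

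[9] A. Globerson, T. Roughgarden, D. Sontag, and C. Yildirim, *Tight error bounds for structured prediction*, arXiv:1409.5834 (2014).

[10] M. Huang, R. Li, and S. Wang, *Nonparametric mixture of regression models*, Journal of the American Statistical Association, 108 (2013).

[11] M. Ndaoud, *Sharp optimal recovery in the two component Gaussian mixture model*, Annals of Statistics, 50 (2022).

[12] M. Penrose, *Random Geometric Graphs*, Oxford University Press, 2003.

[13] L. Vinas and A. A. Amini, *Step and smooth decompositions as topological clustering*, Journal of Machine Learning Research, 26 (2025); arXiv:2311.05756.

[14] C. Worrell and J. Lamperski, *Recovering locally distinguishable communities with applications to clustering training data*, preprint, 2024.

## A Analysis of cells and anchors

*Proof of Lemma 4.1.* (1) The number $X$ of vertices other than vertex $1$ in the given cells is $\operatorname{Bin}(n-1,uh^m)$. By Markov's inequality,

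$$\mathbb P(X\le uk)\le k^{uk}\,\mathbb Ek^{-X}\le\exp\big(uk\log k-u\mu(1-1/n)(1-1/k)\big).$$

Since $k\log k=o(\mu)$, the claim follows.

(2) An unbalanced cell has too many or too few vertices of one of the two labels. So some $u'=\lceil u/4\rceil$ of the given cells fail in the same way. There are at most $4\cdot2^u$ choices for these cells and the type of failure. For each choice, the number of vertices other than vertex $1$ in these cells with the relevant label is $\operatorname{Bin}(n-1,u'h^m/2)$. It must deviate from its mean by at least a sixth of the mean. A Chernoff bound and a union bound give the claim, because $\mu\to\infty$.

(3) Given the features, different cells involve different noise terms. By (5), an occupied cell is noisy with probability at most

$$\big(2e^{-J/(10\sqrt k)}\big)^{|V_c|}\le\big(2e^{-J/(10\sqrt k)}\big)^{k}\le e^{-J\sqrt k/20}.\qquad\square$$

*Proof of Lemma 5.1.* Since $Ld+2\eta<t$, Proposition 2.1 applies to any two quiet vertices of $V_c$. The quiet vertices with the more frequent label therefore form a clique, and $|K_c|\ge0.45|V_c|$. At most $0.1|V_c|\le\frac29|K_c|$ vertices of $K_c$ are loud. The quiet ones are pairwise adjacent, so they share a label. This proves (1).

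Under the hypothesis of (2), quiet vertices $i\in K_c$ and $i'\in K_{c'}$ satisfy

$$L\|x_i-x_{i'}\|+|\epsilon_i|+|\epsilon_{i'}|\le L\|c-c'\|+3\eta<t.$$

Such pairs make up at least $49/81>1/2$ of $K_c\times K_{c'}$, so Proposition 2.1 determines the vote. For (3), apply the proposition to $i$ and each quiet vertex of $K_c$. □

## B Analysis of Algorithm 1

We use the following consequence of the Brunn–Minkowski inequality. Nonempty compact sets $S,B\subset\mathbb R^m$ satisfy $\operatorname{vol}(S+B)\ge\operatorname{vol}S+\operatorname{vol}B$.

*Proof of Theorem 6.1.* By symmetry, take $i=1$.

**Step 1: The event.** Let $j$ be the number of coordinates of $x_1$ within distance $Th$ of $\{0,1\}$. After a symmetry of the cube, these are the first $j$ coordinates, and they are near $0$. Define

$$B(r)=\{v:\|v\|\le r,\ v_1,\dots,v_j\ge0\},$$

which has volume $2^{-j}\omega r^m$. By the choice of $j$,

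$$x\in[0,1]^m\text{ and }\|x-x_1\|+r\le Th\quad\Longrightarrow\quad x+B(r)\text{ is covered by the closed cells of }W_1.\tag{6}$$

Let $U$ be the number of vacant cells in $W_1$, and define $R$ by $\operatorname{vol}B(R)=Uh^m$. Set

$$\mathcal E_1=\{LR+|\epsilon_1|>t-5\eta\}.$$

**Step 2: Its probability.** Condition on $x_1$. Since $\log T=o(\mu)$, Lemma 4.1(1) gives, for some $\gamma'=o(1)$ and every integer $u\ge1$,

$$\mathbb P(U\ge u\mid x_1)\le\big((3T)^me^{-(1-\gamma)\mu}\big)^u\le e^{-(1-\gamma')\mu u}.$$

Let $\xi=\mu U=2^{-j}\omega nR^m$ and $\zeta=\epsilon_1^2/(2\sigma^2)$, with $\zeta=0$ if $\sigma=0$. The variables $(1-\gamma')\xi$ and $(1-\gamma')\zeta$ are independent. Each is stochastically dominated by a standard exponential variable.

On $\mathcal E_1$ we have $\xi+\zeta\ge I_j(t-5\eta)$, as we see by taking $r=\min\{R,(t-5\eta)/L\}$ in (1). Hence

$$\mathbb P(\mathcal E_1\mid x_1)\le(1+v)e^{-v},\qquad v=(1-\gamma')I_j(t-5\eta).$$

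By (2) and $I_j(t)\le I_0(t)\le2^mJ$, we have $v=I_j(t)-o(J)$. A given value of $j$ occurs with probability at most $\binom mj(2Th)^j=n^{-j/m}e^{o(J)}$. Therefore

$$\mathbb P(\mathcal E_1)\le e^{o(J)}\sum_{j=0}^mn^{-j/m}e^{-I_j(t)}\le e^{-(1-o(1))J}.$$

**Step 3: A nearby anchor.** Now suppose that vertex $1$ is $\theta$-protected and that $\mathcal E_1$ does not occur. Put $\rho=R+2d$. By (5),

$$L\rho+|\epsilon_1|\le t-4\eta.\tag{7}$$

Vacant cells are not roots, so $U\le M_1$ and $\rho=O(Mh)$. Consequently

$$(M_1+2)\rho=O(k^{4m+4}h)<Th.\tag{8}$$

By (6), the set $x_1+B(R+d)$ lies in the window. Its volume exceeds $Uh^m$, so it meets an occupied cell. Thus $\|x_1-c(1)\|\le\rho$.

**Step 4: A path to a root.** Call a path *short-stepped* if it starts at $c(1)$, repeats no cell, and has all steps at most $\rho$. The center of its $l$-th cell is within $l\rho$ of $x_1$. If it contains no root, then it has at most $M_1$ cells. Otherwise, by (8), its first $M_1+1$ cells would be non-roots in $W_1$.

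Suppose that no short-stepped path reaches a root. Let $S$ be the union of the closed cells that such paths reach. Every point of $S$ is within $(M_1+1)\rho$ of $x_1$. By (6) and (8), the set $S+B(R+d)$ lies in the window. By Brunn–Minkowski, its volume exceeds $\operatorname{vol}S+Uh^m$. It therefore meets an occupied cell that has not been reached. The center of that cell is within $R+2d=\rho$ of the center of a reached cell, which is a contradiction.

**Step 5: The output.** By Step 4, the path that Algorithm 1 chooses for $c(1)$ has steps at most $\rho$. As it has the fewest steps, it repeats no cell and only its last cell is a root. So it has at most $M_1+1$ cells, all in $W_1$, and none of them is noisy.

By (7) and Lemma 5.1(2), the vote between consecutive cells $c,c'$ equals $s_cs_{c'}$. The product telescopes to $\hat s_{c(1)}=\theta s_{c(1)}$. Then (7) and Lemma 5.1(3) give $\hat z_1=\theta z_1$. □

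## C Analysis of Algorithms 2 and 3

We first adapt the flipping argument of [9] to dependent, adversarial errors.

**Lemma C.1.** *Suppose that the sites of the $N\times N$ grid are randomly good or bad, and that any $q$ given sites are all bad with probability at most $p^q$. Let $p$ be sufficiently small, and fix sites $b,b'$. Outside an event of probability $O(p^{1/8})$, determined by the bad sites, the following holds.*

*For all site signs $a$ and all edge signs $Y$ such that $Y_{vv'}=a_va_{v'}$ whenever both ends are good, every $\hat a$ that minimizes the number of edges with $\hat a_v\hat a_{v'}\ne Y_{vv'}$ satisfies $\hat a_b\hat a_{b'}=a_ba_{b'}$.*

*Proof.* Suppose that $\hat a_b\hat a_{b'}\ne a_ba_{b'}$. The edges with $\hat a_v\hat a_{v'}\ne a_va_{v'}$ then separate $b$ from $b'$. Let $F$ be an inclusion-minimal separating subset of them. Deleting $F$ leaves exactly two components, and each edge of $F$ joins the two.

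Flipping $\hat a$ on one component affects only the edges of $F$. It repairs every such edge with two good ends. By optimality, at least half of the edges of $F$ have a bad end. If $|F|=l$, then at least $l/8$ of its at most $2l$ ends are bad. For a fixed $F$ this has probability at most $4^lp^{l/8}$.

We now count the minimal separating sets of size $l$. Each has an edge within sup-distance $l$ of $b$ or $b'$. This is clear if $l\ge N-1$. Otherwise, take $(l+1)\times(l+1)$ subgrids containing $b$ and $b'$. Some full row through the first subgrid avoids $F$, and so does some full column through the second. This row and this column meet, so $F$ must have an edge in one of the two subgrids. There are $O(l^2)$ choices for that edge.

By planar duality, $F$ is a simple cycle of the dual graph. It visits the outer face at most once, and every other face has four sides. So $O(l3^l)$ such cycles contain a given edge. The union bound gives probability at most

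$$\sum_{l\ge1}Cl^312^lp^{l/8}=O(p^{1/8}).\qquad\square$$

*Proof of Theorem 6.2.* Take $i=1$ and condition on $x_1$.

**Algorithm 2.** Call a block *good* if it has fewer than $M$ vacant cells and no noisy cell. In a good block, fewer than $M$ slices in each direction contain a vacant cell. Hence fewer than $M^m$ of its cells are non-roots. Every direction has a fully occupied slice, each slice is connected, and slices in different directions intersect. Since $m\ge2$, the roots of the block are connected.

By Lemma 5.1(2), there is a sign $a_b$ with $\tilde s_c=a_bs_c$ for all roots of a good block $b$. Set $a_b=1$ for bad blocks. Two neighboring blocks have $T^{m-1}>2M^m$ disjoint pairs of neighboring cells across their common face. If both blocks are good, one of these pairs consists of roots, and Lemma 5.1(2) gives $Y_{bb'}=a_ba_{b'}$.

Define

$$p_1=\big(T^me^{-(1-\gamma)\mu}\big)^M,\qquad p_2=T^me^{-J\sqrt k/20},\qquad p=p_1+p_2.$$

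By Lemma 4.1(1), any $q_1$ given blocks each have at least $M$ vacant cells with probability at most $p_1^{q_1}$. Given the features, any $q_2$ given blocks each have a noisy cell with probability at most $p_2^{q_2}$. Summing over the two possible causes for each block, any $q$ given blocks are all bad with probability at most $p^q$. Since $\mu M\asymp k^2J$, we have $\log(1/p)/J\to\infty$.

Let $\mathcal E_1'$ be the event that some block $b$ of $W_1$ is bad, or that the exceptional event of Lemma C.1 occurs for one of the factors defining $g_b$ for such a block. There are at most $m3^m$ factors, so $\mathbb P(\mathcal E'_1)=O(p^{1/8})\le e^{-2J}$.

Let $\theta=a_{(1,\dots,1)}$, which does not depend on the vertex. Outside $\mathcal E_1'$, each block of $W_1$ has $g_b=\theta a_b$, so its roots have signs $\theta s_c$. The window has no noisy cell and at most $3^mM^m=M_1$ non-roots. Thus vertex $1$ is $\theta$-protected.

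**Algorithm 3.** By (5), every quiet vertex $i\in V_c$ satisfies

$$|y_i-f_{z_i}(c)|\le2\eta.\tag{9}$$

Let $c$ be occupied and not noisy. Lemma 5.1(1) gives $|\bar y_c-f_{s_c}(c)|\le2\eta$. A quiet vertex with label $s_c$ then has $|\bar y_c-y_i|\le4\eta<\delta$. A quiet vertex with the other label has $s_c(\bar y_c-y_i)\ge\tau-4\eta>\delta$.

So only loud vertices support the sign $-s_c$, and that sign cannot qualify. If $c$ is also balanced, at least $0.3|V_c|$ vertices support $s_c$, and $c$ is a root.

Let $\mathcal E'_1$ be the event that $W_1$ has a noisy cell or at least $M$ unbalanced cells. Outside this event, vertex $1$ is $1$-protected. By Lemma 4.1,

$$\mathbb P(\mathcal E_1')\le(3T)^me^{-J\sqrt k/20}+\big((3T)^me^{-\mu/C}\big)^M\le e^{-2J}.\qquad\square$$

## D Analysis of the tuning rule

*Proof of Theorem 8.1.* It suffices to treat an arbitrary sequence of sources. Let $\Delta=f_+-f_-$, which is $2L$-Lipschitz. We may assume that $\tau=\min\Delta$, since increasing $\tau$ does not decrease $J^*$.

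Fix $\alpha>0$ with $J^*\ge(1+2\alpha)\log n$ for large $n$, and choose $t$ with $J(t)=(1+\alpha)\log n$. By (2), $(2t/\tau)^{m+2}\le(1+\alpha)/(1+2\alpha)$. Thus any $\delta=(1+o(1))\tau/2$ eventually lies in $[t,\tau-t]$. Theorem 7.1 holds simultaneously for all $\delta$ in this interval. So it suffices to show that $\hat\tau/\tau\to1$ in probability.

Let $c^*$ be a cell containing a minimizer of $\Delta$. Each ball in the definition of $\tau_0$ contains at least $k^2(\log k)/C$ cell centers. There are at most $n$ cells, and $\mu k^2\asymp\log n$. By Lemma 4.1, with probability $1-o(1)$ no cell is noisy, every such ball contains a balanced cell, and $c^*$ is balanced. Assume that these events hold.

By (9), every cell has $Q_c\le\Delta(c)+4\eta$. In a balanced cell, each label has at least $0.3|V_c|$ quiet vertices, so $Q_c\ge\Delta(c)-4\eta\ge\tau/2$. Using the ball around $c^*$ and (5), we obtain

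$$\tau/2\le\tau_0\le\tau+2L(hk^{2/m}\log k+d)+4\eta=O(\tau\log k).$$

Hence $w=o(\tau)$ and $\eta=o(w)$.

In any occupied cell, at most $0.19$ of the pairs involve a loud vertex. An admissible $v$ is therefore witnessed by a quiet pair whose responses differ by at least $w>4\eta$. By (9) this pair has unequal labels, so $v+w\ge\tau-4\eta$.

In $c^*$, at least $0.48$ of the pairs have unequal labels. So at least $0.29$ of the pairs are quiet with unequal labels. Their absolute response differences are within $4\eta+Ld\le w$ of $\tau$, so $\tau$ is admissible. We conclude that $\tau-4\eta-w\le\hat\tau\le\tau$. □

## E Lower bounds

If $X\sim\operatorname{Bin}(H,1/2)$ with $H\ge2$, then

$$\mathbb E\min\{X,H-X\}\ge\frac{\mathbb E[X(H-X)]}{H-1}=\frac H4.\tag{10}$$

*Proof of the lower bounds in Theorems 3.1 and 3.2.* Assume that $J^*=O(\log n)$. We construct a prior on $\mathcal F(\tau,L)$ that is independent of the features.

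**Step 1: Random sources.** Let $(j,r)$ attain the minimum defining $J^*$. Put

$$\beta=\tau/2-Lr,\qquad r_0=n^{-1/m},\qquad \bar J=1+J^*.$$

Then $r+r_0\le C(\bar J/n)^{1/m}\to0$. On $\{0\}^j\times[1/4,3/4]^{m-j}$, choose a grid of *sites* with spacing $3(r+r_0)$. It has at least $n^{1-j/m}/(C\bar J)$ sites. Give the sites $w$ independent uniform signs $\chi_w$, and define

$$g(x)=\sum_w\chi_wL\min\{r,(r+r_0-\|x-w\|)_+\},\qquad f_\pm=g\pm\tau/2.$$

The summands are $L$-Lipschitz and have disjoint supports. So $g$ is $L$-Lipschitz along every segment, and $f\in\mathcal F(\tau,L)$.

**Step 2: Erased labels.** Call a site *lonely* if exactly one feature lies within $r+r_0$ of it, and that feature lies within $r_0$ of it. The corresponding response is $y_i=z_i\tau/2+\chi_wLr+\epsilon_i$, and $\chi_w$ affects no other response.

Given $z_i=\pm1$, the law of $y_i$ dominates the measure $\frac12N(\pm\beta,\sigma^2)$. The minimum of these two measures has mass $\kappa=\Phi(-\beta/\sigma)$, where $\Phi$ is the standard normal distribution function. If $\sigma=0$, then $\beta=0$ and $\kappa=1/2$.

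We may therefore generate $y_i$ as follows. Toss an independent coin with success probability $\kappa$. On success, draw $y_i$ from the normalized minimum, independently of $z_i$, and call $i$ *erased*. On failure, draw it from the normalized remainder of its conditional law.

Let $H$ be the number of erased vertices. Given the data, the coins and all other labels, the erased labels are independent and uniform. So the number of disagreements between any estimator and $z$ is conditionally a constant plus a $\operatorname{Bin}(H,1/2)$ variable. For $H\ge2$, (10) shows that $n\ell$ has conditional mean at least $H/4$. For $H=1$ and $n\geq 2$, its conditional mean is at least $1/2$. Also, at most two values of the erased labels give $\ell=0$. Under the prior, every estimator thus satisfies

$$\mathbb E\ell\ge\frac{\mathbb EH}{4n},\qquad \mathbb P(\ell=0)\le\mathbb E\min\{1,2^{1-H}\}.\tag{11}$$

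**Step 3: Counting erasures.** Within the cube, the larger ball around a site has volume $v=2^{-j}\omega(r+r_0)^m$, and the smaller has volume $2^{-j}\omega/n$. A site yields an erased vertex with probability

$$q=2^{-j}\omega(1-v)^{n-1}\kappa.$$

We have $nv=2^{-j}\omega nr^m+O(\bar J^{1-1/m})$ and $nv^2\to0$. The Gaussian tail bound gives $\kappa\ge e^{-\beta^2/(2\sigma^2)}/(C\bar J^{1/2})$, where the exponential is read as $1$ if $\sigma=0$. Summing over sites,

$$\frac{\mathbb EH}{n}\ge\frac{1}{C\bar J^{3/2}}\exp\big(-J^*-C\bar J^{1-1/m}\big).\tag{12}$$

Two distinct sites both yield erased vertices with probability

$$n(n-1)(2^{-j}\omega/n)^2(1-2v)^{n-2}\kappa^2\le(1-v)^{-2}q^2.$$

Hence $\operatorname{Var}H\le\mathbb EH+o((\mathbb EH)^2)$.

**Step 4: Conclusion.** If $J^*\to\infty$, then (11) and (12) give $\mathcal R\ge e^{-(1+o(1))J^*}$.

If the conditions of Theorem 3.2(1) fail, then by (3) $J^*$ is bounded along a subsequence. Along that subsequence, $\mathcal R$ is bounded away from zero.

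If $\limsup J^*/\log n<1$, then $\mathbb EH\to\infty$. Chebyshev's inequality gives $H\to\infty$ in probability, and (11) gives $\mathbb P(\ell=0)\to0$. □

*Proof of Theorem 3.3.* If $\delta\ge\tau$, the constant sources $(0,\tau)$ give a complete graph. The labels are then independent of the observations, and (10) gives $\mathcal R_\delta\ge1/4$.

Now let $\delta<s<\tau$, and let $A$ be the interval of length $s/L$ centered at $1/2$. Define $f=(f_-,f_+)$ to equal $(0,\tau)$ to the left of $A$ and $(s,\tau+s)$ to the right, with linear interpolation on $A$.

Condition on the event that $A$ contains no feature, which has probability $(1-s/L)^n$. Let $z'$ be obtained from $z$ by flipping all labels to the right of $A$. We claim that for some $f'\in\mathcal F(\tau,L)$, the pairs $(f,z)$ and $(f',z')$ give the same graph for every $z$.

Under $(f,z)$, two vertices on the same side of $A$ are adjacent exactly when their labels agree. The only possible edges across $A$ join left vertices labeled $+1$ to right vertices labeled $-1$. These edges are all present if $\tau-s\le\delta$, and all absent otherwise.

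If they are absent, take $f'=f$. If they are present, let $f'$ equal $(0,\tau)$ on the left and $(-s,\tau)$ on the right, again with linear interpolation. Under $f'$, the edges across $A$ join exactly the vertices labeled $+1$ on the two sides. This proves the claim.

Given the features, $z'$ is also uniform. For any output $\hat z$ on the common graph,

$$\ell(\hat z,z)+\ell(\hat z,z')\ge\ell(z,z')=\frac1n\min\{X,n-X\},$$

where $X\sim\operatorname{Bin}(n,1/2)$ counts the features on the left. By (10), the risks under $f$ and $f'$ sum to at least $\frac14(1-s/L)^n$. Letting $s\downarrow\delta$ completes the proof. □
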